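# A function of bounded degree can be compactly quadratized only by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the real-valued functions of binary variables, of any fixed degree $d$, that can be perfectly quadratized with few auxiliary variables. If $m$ auxiliary variables suffice, then the function is a quadratic plus a sum of affine functions multiplied by products of *counters* (sums of subsets of the variables), and these counters together fit into $O(m^2\log^2(m+1))$ bits. Conversely, counters that fit into $s$ bits give a quadratization with at most $s^{d-1}$ auxiliary variables. Neither bound depends on the number of variables or on the coefficients, and both exponents are optimal. We also show that, apart from a quadratic, the function depends on only $O(m\log(m+1))$ linear forms. This gives nearly tight lower bounds for explicit functions, and a polynomial-time quadratization algorithm whose guarantee is polynomial in the optimum, the coefficient length and the logarithm of the number of variables. Finally, term-by-term quadratization is optimal up to a constant factor whenever each variable occurs in boundedly many terms.

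## I. Introduction

Problems such as image restoration and integer factoring can be written as the minimization of a low-degree polynomial $f$ of $n$ binary variables. Many solvers accept only quadratic polynomials, so one looks for a *perfect quadratization*: a quadratic $g$ with

$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n .$$

We write $m(f)$ for the smallest possible number of auxiliary variables.

Many constructions have followed Rosenberg's substitution method [1], and they are collected in [2]. A negative monomial needs one auxiliary variable [3]. Boros, Crama and Rodríguez-Heck [4] showed that a positive monomial of degree $k$ needs exactly $\lceil\log_2k\rceil-1$, and that logarithmically many suffice for the at-least-$k$-of-$n$ functions. Their constructions store a count of the variables in binary.

Much less is known about lower bounds. Anthony, Boros, Crama and Gruber [5] used dimension counting to show that some functions need $\Omega(2^{n/2})$ auxiliary variables, and that some degree-$d$ functions need $\Omega(n^{d/2})$. This argument does not say which functions are expensive. Bounds for individual functions have been proved case by case. They include the logarithmic bounds of [4], a bound of $\Omega(\sqrt n)$ for parity when auxiliary variables may not interact [6], and recent linear bounds for penalties that enforce switch and comparison gates [7].

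Dattani and Chau [8] proved that $m(f)\le1$ for every 4-variable function. They were motivated by the observation that very compact quadratizations were known only for a narrow class of functions, and they wanted to find wider classes. Here we determine how wide the class can be. In every fixed degree, storing counts in binary is the only mechanism there is, up to a polynomial loss. As far as we know, this is the first characterization of $m(f)$, even an approximate one, that applies to each individual function of a given degree.

## II. Results

Fix $d\ge3$. Logarithms are to base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. The degree of a function is that of its multilinear polynomial, and "quadratic" means degree at most 2.

A *counter* is a sum $z=\sum_{i\in S}x_i$ over a nonempty set $S$. It occupies $\lceil\log(|S|+1)\rceil$ bits. A *counting form* of $f$ is an identity on $\{0,1\}^n$ of the form

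$$f(x)=q(x)+\sum_{|\alpha|\le d-1}z_1^{\alpha_1}\cdots z_k^{\alpha_k}\,\lambda_\alpha(x),\tag{1}$$

where $q$ is quadratic, the $z_j$ are counters, and the $\lambda_\alpha$ are affine functions with arbitrary real coefficients. Let $s(f)$ be the least total number of bits occupied by the counters of a counting form. Taking each variable as a counter shows that $s(f)\le n$ when $f$ has degree at most $d$.

**Theorem 1: Every function $f$ of degree at most $d$ with real coefficients satisfies**

$$s(f)=O\big(m(f)^2\log^2(m(f)+1)\big)\qquad\text{and}\qquad m(f)\le s(f)^{d-1}.$$

In particular, a family of such functions can be quadratized with a bounded number of auxiliary variables exactly when it has counting forms with a bounded number of bits. The same holds with "polylogarithmic" or "$n^{o(1)}$" in place of "bounded". Examples B and C show that neither exponent can be lowered.

**Theorem 2: Every function $f$ of degree at most $d$ equals, on $\{0,1\}^n$, a quadratic plus a polynomial of degree at most $d$ in $O(m(f)\log(m(f)+1))$ real linear forms.**

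**Corollary: Given a polynomial $f$ of degree at most $d$ with $b$-bit integer coefficients, one can find in polynomial time a perfect quadratization with $\big(m(f)(b+\log n)\big)^{O(1)}$ auxiliary variables.**

When the terms overlap little, we obtain $m(f)$ up to a constant factor.

**Theorem 3: If $f$ has degree $e\ge3$ and its degree-$e$ terms are $N$ monomials on disjoint sets of variables, then $m(f)\ge N/4^e$. Consequently, if $f$ has degree at most $d$ and has $T$ terms of degree at least 3, with each variable in at most $\Delta$ of them, then**

$$\frac{T}{4^d d^3\Delta^2}\le m(f)\le T\lceil\log d\rceil .$$

We now prove Theorems 1 and 2. The proofs of Lemmas 3–5, the Corollary and Theorem 3 are in the Appendix.

Several tools are borrowed. Lemma 1 combines the devices of [1, 4]. Lemma 2 is a Newton-polytope count of the kind used for neural networks [9]. Lemma 3 is a variant of Karam's comparison of disjoint rank with essential rank [10]. Lemma 6 uses Dudley's packing argument [11], as in regularity lemmas for bounded VC dimension [12]. Lemma 4(b) is standard Littlewood–Offord theory [13], and related inverse theorems for quadratic polynomials appear in [14, 15].

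---

**Lemma 1: Suppose Eq. (1) holds with integer linear forms $z_j$, where the values of $z_j$ on $\{0,1\}^n$ lie in an interval of $2^{s_j}$ integers. Then $m(f)\le s^{d-1}$, where $s=\sum_js_j$.**

*Proof:* Introduce $s_j$ bits $y_{jt}$ for each $j$, with the penalty $(z_j-\min z_j-\sum_{t=0}^{s_j-1}2^ty_{jt})^2$. For each set of between 2 and $d-1$ of these bits, introduce a variable $y$ for their product. Enforce it as the product of two earlier variables $y',y''$ by Rosenberg's penalty $y'y''-2y(y'+y'')+3y$. This uses $\sum_{i=1}^{d-1}\binom si\le s^{d-1}$ variables.

The total penalty is a nonnegative integer, and for each $x$ it vanishes at exactly one $y$. At that $y$, each $z^\alpha$ equals a fixed affine function of $y$. Substituting these in Eq. (1) gives a quadratic, and adding a large multiple of the penalty gives a perfect quadratization. ∎

---

Lemma 1 proves the second half of Theorem 1. For the first half and for Theorem 2, assume $m=m(f)\ge1$ and put $\mu=m\log(m+1)$. Write an optimal quadratization as

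$$g(x,y)=q(x)+\langle y,a(x)\rangle+g_0(y),$$

where $a:\mathbb R^n\to\mathbb R^m$ is linear. Let $y(x)$ be the lexicographically first minimizer at $x$. Then $F=f-q$ has degree at most $d$, and

$$F(x)=\langle y(x),a(x)\rangle+g_0(y(x)).\tag{2}$$

We identify $\{0,1\}^S$ with the binary vectors supported on $S\subseteq[n]$, and write $1_J$ for the indicator vector of $J$. The *density* of $X\subseteq\{0,1\}^S$ is $|X|/2^{|S|}$. We will twice use the elementary implication

$$\rho=O\big(\mu+m\log(\rho+1)\big)\ \Longrightarrow\ \rho=O(\mu).\tag{3}$$

**Lemma 2: Let $u_1,\dots,u_R$ be binary vectors that vanish on $S$. As $x$ ranges over $\{0,1\}^S$, the list $\big(y(x+u_1),\dots,y(x+u_R)\big)$ takes at most $(R+1)^m$ values.**

*Proof:* The sum of the list lies in $\{0,\dots,R\}^m$, so it suffices to show that the sum determines the list. Suppose $x$ and $x'$ give lists $(y_l)$ and $(y'_l)$ with the same sum. The numbers

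$$\delta_l=g(x+u_l,y'_l)-g(x+u_l,y_l),\qquad \delta'_l=g(x'+u_l,y_l)-g(x'+u_l,y'_l)$$

are nonnegative, and

$$\sum_l(\delta_l+\delta'_l)=\Big\langle\sum_l(y'_l-y_l),\,a(x)-a(x')\Big\rangle=0 .$$

So $y_l$ and $y'_l$ are both minimizers at both points. The tie-breaking rule then gives $y_l=y'_l$. ∎

---

Let $A$ be a real function on the $e$-element subsets of $[n]$. A *separated minor* of order $\rho$ is a nonsingular $\rho\times\rho$ matrix $\big(A(J\cup\{i\})\big)_{i\in S,\,J\in\mathcal J}$, where every $J\in\mathcal J$ has $e-1$ elements and is disjoint from $S$.

**Lemma 3: If all separated minors of $A$ have order at most $\rho$, then there is a homogeneous degree-$e$ polynomial in at most $2e^2\rho$ linear forms whose coefficient of $\prod_{i\in I}x_i$ is $A(I)$ for every $e$-element set $I$.**

*Proof of Theorem 2:* We show for $e=d,d-1,\dots,0$ that

$$F=Q+F_e\quad\text{on }\{0,1\}^n,$$

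where $F_e$ is multilinear of degree at most $e$, and $Q$ is a polynomial of degree at most $d$ in $k=O(\mu)$ linear forms. For $e=d$ take $Q=0$. The case $e=0$ proves the theorem.

Suppose the claim holds for some $e\ge1$. Let $A$ list the degree-$e$ coefficients of $F_e$, and consider a separated minor $(S,\mathcal J)$ of order $\rho$. For $J\in\mathcal J$ and $x\in\{0,1\}^S$,

$$\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F_e(x+1_{J'})=\text{const}+\sum_{i\in S}A(J\cup\{i\})\,x_i .\tag{4}$$

At most $2^d\rho$ vectors $1_{J'}$ occur here. By Lemma 2, all the minimizers $y(x+1_{J'})$ are constant on some set $X\subseteq\{0,1\}^S$ of density at least $(2^d\rho+1)^{-m}$.

Substitute $F_e=F-Q$ and use Eq. (2). On $X$, the left side of Eq. (4) becomes a polynomial of degree at most $d$ in $m+k$ functions of $x$, namely the coordinates of $a(x)$ and the forms in $Q$. Inverting the minor expresses each $x_i$, $i\in S$, as such a polynomial on $X$.

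Every function on $X$ has degree at most $\rho$ in the $x_i$, and therefore degree at most $d\rho$ in these $m+k$ functions. Comparing dimensions gives

$$\frac{2^\rho}{(2^d\rho+1)^m}\le|X|\le\binom{d\rho+m+k}{m+k}\le\Big(1+\frac1{4d}\Big)^{d\rho}(4d+1)^{m+k}\le2^{\rho/2}(4d+1)^{m+k}.$$

The third inequality is $\binom Mj t^j\le(1+t)^M$ with $t=1/(4d)$. By Eq. (3), $\rho=O(\mu)$.

Now add to $Q$ the polynomial supplied by Lemma 3, and subtract it from $F_e$. All squarefree monomials of degree $e$ cancel, and the other monomials drop in degree because $x_i^2=x_i$. This proves the claim for $e-1$. ∎

---

The linear forms in Theorem 2 have arbitrary real coefficients. To reach counters, we need two facts about families of vectors.

**Lemma 4: Let $(v_i)_{i\in S}$ be a finite family of vectors in a real space of dimension at most $r$.**

**(a) For every integer $t\ge1$ there is $E\subseteq S$ with $|S\setminus E|\le tr$ such that $E$ contains $t$ disjoint sets, each indexing a basis of $\operatorname{span}\{v_i:i\in E\}$.**

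**(b) Suppose $\sum_ix_iv_i$ is constant on a subset of $\{0,1\}^S$ of density at least $2^{-\kappa}$. Then at most $4^\kappa$ of the $v_i$ are nonzero. Moreover, there is a set $D\subseteq S$ indexing at most $\kappa$ nonzero vectors such that every $v_i$ is a $\{0,\pm1\}$-combination of them.**

For a linear map $\pi:\mathbb R^n\to\mathbb R^r$, write $v_i=\pi(1_{\{i\}})$. Let $\partial_h$ denote differentiation in the direction $h$, and put $\partial_J=\prod_{j\in J}\partial_{v_j}$. The next lemma lets us compute all derivatives using distinct variables from one small set.

**Lemma 5: We can write $F(x)=P(\pi x)$ on $\{0,1\}^n$, with $\deg P\le d$ and $1\le r=O(\mu)$, and choose $K\subseteq[n]$ with $|K|=O(\mu)$, so that the following holds. For each $p\le d$, every partial derivative of $P$ of order $p$ is a linear combination of the polynomials $\partial_JP$ with $J\subseteq K$ and $|J|=p$.**

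Fix these $P$, $\pi$ and $K$, and let $W=[n]\setminus K$.

**Lemma 6: There is an integer $\kappa=O(\mu)$ with the following property. For every partition $W=S\cup S'$ there are sets $X\subseteq\{0,1\}^S$ and $X'\subseteq\{0,1\}^{S'}$, each of density at least $2^{-\kappa}$, such that**

$$\partial_h\partial_{h'}P=0\quad\text{for all }h\in H=\operatorname{span}\pi(X-X)\text{ and }h'\in H'=\operatorname{span}\pi(X'-X').$$

*Proof:* Let $(*_p)$ be the statement that all order-$p$ derivatives of $\partial_h\partial_{h'}P$ vanish identically, for all $h\in H$ and $h'\in H'$. The full cubes satisfy $(*_{d-1})$, and we need $(*_0)$. It suffices to pass from $(*_{p+1})$ to $(*_p)$ while shrinking $X$ and $X'$ by factors of at most $2^{O(\mu)}$.

Give each $x\in\{0,1\}^W$ the *color* $\chi(x)=\big(y(x+1_J)\big)_J$, where $J$ runs over the subsets of $K$ with at most $d$ elements. The number $R$ of these subsets satisfies $\log R=O(\log(m+1))$. By Lemma 2 there are at most $(R+1)^m=2^{O(\mu)}$ colors.

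*Shrinking $X$.* Define the distance between $u,u'\in X$ as the fraction of $w\in X'$ for which $\chi(u+w)\ne\chi(u'+w)$. Take a maximal set of points of $X$ with pairwise distances greater than $1/(2r)$, and let $M$ be its size.

Draw $t=\lceil4r\ln M\rceil$ independent uniform elements $w_l$ of $X'$. The probability that two of the $M$ points have the same list $(\chi(u+w_l))_l$ is at most $\binom M2\exp(-t/(2r))<1$. So some choice of the $w_l$ distinguishes them all, and Lemma 2 gives $M\le(tR+1)^m$. Applying Eq. (3) to $\log M$ gives $M=2^{O(\mu)}$.

By maximality, some $u_0\in X$ has at least $|X|/M$ points of $X$ within distance $1/(2r)$. Let $X_1$ be the set of these points.

*Shrinking $X'$.* Choose $u_1,\dots,u_r\in X_1$ so that the vectors $\pi(u_i-u_0)$ span $\operatorname{span}\pi(X_1-X_1)$. For at least half of the $w\in X'$, we have $\chi(u_i+w)=\chi(u_0+w)$ for all $i$. Among these $w$, keep those for which this common color is the most frequent one, and call the resulting set $X'_1$. Then $|X'_1|\ge2^{-O(\mu)}|X'|$, and $\chi$ is constant on $\{u_0,\dots,u_r\}+X'_1$.

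*Checking $(*_p)$.* Take $h=\pi(u_i-u_0)$ and $h'=\pi(w-w')$ with $w,w'\in X'_1$, and take $J\subseteq K$ with $|J|=p$. By $(*_{p+1})$, the polynomial $\partial_J\partial_h\partial_{h'}P$ is constant. It therefore equals the corresponding finite difference,

$$\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Big[F(u_i+w+1_{J'})-F(u_0+w+1_{J'})-F(u_i+w'+1_{J'})+F(u_0+w'+1_{J'})\Big].$$

The four points in each bracket have the same minimizer. By Eq. (2), $F$ agrees with a single affine function at these points, so the bracket is zero. Bilinearity in $(h,h')$ and Lemma 5 now give $(*_p)$ for $X_1$ and $X'_1$. ∎

---

Lemma 6 describes each side of a partition separately. To finish, we choose the partition in advance so that a short description of either side must also describe almost all of the other side.

*Proof of Theorem 1:* Apply Lemma 4(a) to $(v_i)_{i\in W}$ with $t=2(4^\kappa+1)$. This gives $E\subseteq W$ containing $t$ disjoint bases of $V=\operatorname{span}\{v_i:i\in E\}$. The remainder $Y=W\setminus E$ has $|Y|\le tr=2^{O(\mu)}$.

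*Choosing the partition.* Call a pair $(D,H_0)$ a *description* if $D\subseteq Y$ with $|D|\le\kappa$, and $H_0$ is spanned by $V$ and at most $r$ vectors of the form

$$v_i-\sum_{j\in D}\epsilon_jv_j,\qquad i\in Y,\quad \epsilon_j\in\{0,\pm1\}.$$

The number of descriptions is at most

$$(|Y|+1)^\kappa\,(3^\kappa|Y|+1)^r\le2^\beta$$

for an integer $\beta=O(\mu^2)$. The *exceptional set* of a description consists of those $i\in Y$ for which $v_i$ is not congruent modulo $H_0$ to a $\{0,\pm1\}$-combination of $(v_j)_{j\in D}$.

Split $Y$ into two parts uniformly at random. A given set with at least $\beta+2$ elements lies inside one part with probability at most $2^{-\beta-1}$. We can therefore fix a split in which every exceptional set with at least $\beta+2$ elements meets both parts. Extend it to a partition $W=S\cup S'$ by giving each side $4^\kappa+1$ of the bases in $E$, and assigning the rest of $E$ arbitrarily. Let $H$ and $H'$ be the subspaces that Lemma 6 gives for this partition.

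*Finding the counters.* The vector $\pi x$ is constant modulo $H$ on $X$, so Lemma 4(b) applies to $(v_i)_{i\in S}$ in $\mathbb R^r/H$. At most $4^\kappa$ of these vectors lie outside $H$. Hence one of the bases given to $S$ lies entirely in $H$, and so $V\subseteq H$. In particular, the set $D$ given by Lemma 4(b) lies in $Y$.

For each $i\in S\cap Y$, that lemma also gives a vector $v_i-\sum_{j\in D}\epsilon_{ij}v_j\in H$. Let $H_0\subseteq H$ be the span of $V$ and these vectors. At most $r$ of the vectors are needed, so $(D,H_0)$ is a description. Its exceptional set $B$ misses $S$, and therefore $|B|\le\beta+1$.

Choose coefficients $\epsilon_{ij}\in\{0,\pm1\}$ witnessing that each $i\in Y\setminus B$ is not exceptional. Then for every $x\in\mathbb R^n$,

$$\pi x\equiv\sum_{j\in D}\Big(\sum_{i\in Y\setminus B}\epsilon_{ij}x_i\Big)v_j+\sum_{i\in B\cup K}x_iv_i\pmod H .$$

Each inner sum is a difference of at most two counters supported in $Y$. So $\pi x$ modulo $H$ is a linear function of at most $2\kappa$ counters with $O(\mu)$ bits each, together with $O(\mu^2)$ single-variable counters. The same holds for $H'$. All these counters together occupy $O(\mu^2)$ bits.

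*Obtaining the counting form.* Suppose all the counters vanish on two vectors $\xi,\xi'\in\mathbb R^n$. Then $\pi\xi\in H$ and $\pi\xi'\in H'$, so the polynomial $\Phi=P\circ\pi$ satisfies $\partial_\xi\partial_{\xi'}\Phi=0$.

Take a maximal linearly independent set $z_1,\dots,z_k$ of the counters, and complete it to linear coordinates on $\mathbb R^n$. All second derivatives of $\Phi$ in the added coordinates vanish. Thus each monomial of $\Phi$ contains at most one added coordinate, and only to the first power. Since $\deg\Phi\le d$, the identity $f=q+\Phi$ has the form of Eq. (1). Hence $s(f)=O(\mu^2)$. ∎

## III. Examples

### A. $4N$-variable, degree-4 function made of $N$ blocks

The example with the largest saving in [8] is a chain of $N$ disjoint 4-variable blocks. Each block has one quartic term and one cubic term, and neighboring blocks are joined by quadratic terms. Theorem 3 applies with $e=4$.

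*Previous state-of-the-art.* The construction of [8] uses $N$ auxiliary variables. Dimension counting cannot rule out sharing them between blocks, because a single auxiliary variable already has more coefficients than $f$ has terms of degree above 2.

*Comparison.* **Number of auxiliary variables:** previous (at most $N$), present (between $N/256$ and $N$).

### B. Degree-$d$ function with $t$ control variables

Take variables $u_1,\dots,u_t$, and one variable $x_J$ for each $(d-1)$-element set $J\subseteq[t]$. Let

$$f=\sum_Jx_J\prod_{j\in J}u_j .$$

Using the $u_j$ as counters gives $s(f)\le t$.

Let $\Phi$ be the polynomial in linear forms given by Theorem 2. Its squarefree degree-$d$ coefficients are those of $f$. Differentiating $\Phi$ once in each $u_j$, $j\in J$, gives an affine function whose linear part lies in the span of the forms. Its coefficient of $x_{J'}$ is 1 if $J'=J$ and 0 otherwise. So there are at least $\binom t{d-1}$ forms, and $m(f)=\Omega(t^{d-1}/\log t)$.

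This shows that the exponent $d-1$ in Theorem 1 is optimal. It also shows that Theorem 2 is optimal up to its logarithm.

*Previous state-of-the-art.* Rosenberg's substitution uses $O(t^{d-1})$ auxiliary variables.

*Comparison.* **Number of auxiliary variables:** previous ($O(t^{d-1})$), present (also $\Omega(t^{d-1}/\log t)$).

### C. Cubic function of only two linear forms

Let

$$f=x_0w^2,\qquad w=\sum_{i=1}^n i\,x_i .$$

We can store the binary digits of $w$ and their products with $x_0$, enforced by the penalties in Lemma 1. This gives $m(f)=O(\log n)$. We claim that $s(f)=\Omega(\log^2n)$.

Fix a counting form with $s$ bits, and call two indices in $[n]$ *twins* if they belong to the same counters. Suppose $\{i,i'\}$ and $\{j,j'\}$ are disjoint pairs of twins. For fixed $x_0$, consider the four points at which exactly one variable from each pair is 1 and the remaining variables are 0. The counters are constant on these points. So the mixed difference of Eq. (1) over them comes only from $q$, and does not depend on $x_0$. But the mixed difference of $f$ is $2x_0(i-i')(j-j')$, a contradiction. Hence no twins remain after deleting at most two indices.

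We may assume $s\le\log^2n$. Counters with fewer than $\sqrt n$ variables then cover at most $\sqrt n\log^2n$ indices. For large $n$, the longer counters must therefore distinguish at least $n/2$ indices. This takes at least $\log n-1$ of them, each occupying at least $\frac12\log n$ bits, which proves the claim.

Thus $s(f)=\Omega(m(f)^2)$, so the exponent 2 in Theorem 1 is optimal. Theorem 1 also gives $m(f)=\Omega(\log n/\log\log n)$, which cannot be seen from the number of linear forms.

## IV. Discussion

### A. Signs and degree

Since $s(-f)=s(f)$, Theorem 1 implies $m(-f)\le m(f)^{O(1)}$ in every fixed degree. No bound of this kind holds uniformly in the degree: the monomial $-x_1\cdots x_n$ needs one auxiliary variable, while its negative needs $\lceil\log n\rceil-1$ [3, 4]. The constants in Theorem 1 must therefore depend on $d$.

Our lower bounds never use the form of $g_0(y)$. They remain true if the auxiliary variables may interact with each other at any degree.

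### B. What remains open

Theorem 1 determines $m(f)$ up to a polynomial, and Examples B and C show that $s(f)$ alone cannot do better. We do not know whether the logarithms in Theorems 1 and 2 can be removed, or whether the guarantee in the Corollary can be made independent of $b$ and $n$. Our methods give no lower bounds that are superlinear in $n$. A characterization for unbounded degree is also open.

## Appendix

### Proof of Lemma 3

Choose separated minors $(S_1,\mathcal J_1),\dots,(S_e,\mathcal J_e)$ in turn. We require $S_t$ to avoid $S_1\cup\dots\cup S_{t-1}$. Subject to this, we grow the minor one row and one column at a time until it cannot be enlarged. Empty minors are allowed. Let $U$ be the union of all the $S_t$ and all the sets in the $\mathcal J_t$, so that $|U|\le e^2\rho$.

For $i\notin U$, nonsingularity gives unique numbers $\gamma_{ij}$, $j\in S_t$, such that

$$A(J\cup\{i\})=\sum_{j\in S_t}\gamma_{ij}\,A(J\cup\{j\})\tag{5}$$

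for all $J\in\mathcal J_t$. In fact Eq. (5) holds for every $(e-1)$-element set $J$ disjoint from $S_t\cup\{i\}$. Otherwise the row $i$ and the column $J$ would enlarge the minor.

Let $I_0\subseteq U$ have $e-p$ elements, where $0\le p\le e$. It meets at most $e-p$ of the disjoint sets $S_t$, so we can fix $p$ of them, $S_{t_1},\dots,S_{t_p}$, that it misses. For distinct $i_1,\dots,i_p\notin U$, apply Eq. (5) once for each of these sets. This gives

$$A(I_0\cup\{i_1,\dots,i_p\})=\sum_{j_1\in S_{t_1},\dots,j_p\in S_{t_p}}\gamma_{i_1j_1}\cdots\gamma_{i_pj_p}\,A(I_0\cup\{j_1,\dots,j_p\}).\tag{6}$$

Put $\ell_j=\sum_{i\notin U}\gamma_{ij}x_i$, and consider

$$\sum_{p=0}^e\ \sum_{\substack{I_0\subseteq U\\|I_0|=e-p}}\frac1{p!}\Big(\prod_{i\in I_0}x_i\Big)\sum_{j_1\in S_{t_1},\dots,j_p\in S_{t_p}}A(I_0\cup\{j_1,\dots,j_p\})\,\ell_{j_1}\cdots\ell_{j_p}.$$

Eq. (6) holds for each of the $p!$ orderings of $i_1,\dots,i_p$, so this polynomial has the required coefficients. It uses only the forms $x_i$, $i\in U$, and the forms $\ell_j$. There are at most $e^2\rho+e\rho$ of these. ∎

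### Proof of Lemma 4

(a) We use Edmonds' base packing theorem [16]. It states that a finite family of vectors indexed by $E$ contains $t$ disjoint bases of its span if and only if

$$|E\setminus E'|\ge t(\operatorname{rank}E-\operatorname{rank}E')\quad\text{for all }E'\subseteq E .$$

Choose $E\subseteq S$ minimizing $t\operatorname{rank}E-|E|$. Comparing $E$ with its subsets gives this condition. Comparing it with $S$ gives $|S\setminus E|\le tr$.

(b) Erdős [17] proved that at most $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ of the subset sums of $j$ nonzero real numbers can coincide. Apply this after a linear functional that is nonzero on every nonzero $v_i$. It follows that at most $4^\kappa$ of the vectors are nonzero.

Let $D$ be maximal such that the subset sums of $(v_j)_{j\in D}$ are all distinct. Conditioning on the variables outside $D$ shows that $\sum_ix_iv_i$ takes each value with probability at most $2^{-|D|}$. Hence $|D|\le\kappa$. For $i\notin D$, two subset sums of $D\cup\{i\}$ coincide, and exactly one of them contains $i$. This expresses $v_i$ as a $\{0,\pm1\}$-combination of $(v_j)_{j\in D}$. ∎

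### Proof of Lemma 5

The proof of Theorem 2 gives $F(x)=P_0(\sum_ix_iw_i)$, with $\deg P_0\le d$ and vectors $w_i$ in a space of dimension $O(\mu)$. Apply Lemma 4(a) with $t=d$. We obtain $E\subseteq[n]$ containing disjoint bases $B_1,\dots,B_d$ of $V_0=\operatorname{span}\{w_i:i\in E\}$, such that $Z=[n]\setminus E$ has $O(\mu)$ elements. Define

$$\pi x=\Big((x_j)_{j\in Z},\ \sum_{i\in E}x_iw_i\Big)\in\mathbb R^Z\oplus V_0 .$$

Let $P(\eta,\xi)$ be the polynomial obtained from $P_0(\sum_{j\in Z}\eta_jw_j+\xi)$ by replacing every positive power of each $\eta_j$ by $\eta_j$. Then $F=P\circ\pi$ on $\{0,1\}^n$. The dimension $r$ of $\mathbb R^Z\oplus V_0$ is $O(\mu)$, and it is positive because $F$ is not constant. Put $K=Z\cup B_1\cup\dots\cup B_d$.

Any derivative of order $p\le d$ is a linear combination of derivatives in which each direction is either a coordinate direction $\eta_j$ or a vector of $V_0$. Those with a repeated $\eta_j$ vanish on $P$. In the others, expand the first direction from $V_0$ in the basis $B_1$, the second in $B_2$, and so on. Only operators $\partial_J$ with $J\subseteq K$ and $|J|=p$ remain. ∎

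### Proof of the Corollary

Run the descent in the proof of Theorem 2 on $f$ instead of $F$, for $e=d,\dots,3$. The functions $f$ and $F$ differ by a quadratic, so the same coefficient functions $A$ appear, and all their separated minors have order $O(\mu)$. The construction in Lemma 3 is greedy and needs only linear algebra. It does not need to know $m$ or $g$.

Suppose that at some stage the coefficients have a common denominator, and that it and all numerators have at most $L\ge\log n$ bits. By Cramer's rule, the numbers $\gamma_{ij}$ and the coefficients at the next stage have the same property with $O(\mu L)$ bits. The minors have order at most $n$ and there are fewer than $d$ stages, so the computation takes polynomial time.

After clearing denominators, $f$ is a quadratic plus a polynomial of degree at most $d$ in $O(\mu)$ integer linear forms. The values of each form have $O(\mu^{d-2}(b+\log n))$ bits. The construction in Lemma 1 finishes the proof. ∎

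### Proof of Theorem 3

Fixing variables never increases $m(f)$. So we may set to zero all variables outside the $N$ terms of degree $e$. Let $c_1,\dots,c_N\neq0$ be the coefficients of those terms.

Take a quadratization $g$ with $m$ auxiliary variables. Some $y$ is a minimizer for at least a $2^{-m}$ fraction of the points $x$. The function $h(x)=g(x,y)-f(x)$ is nonnegative and vanishes at these points. For uniform $x$, the function

$$\varphi(\zeta)=\mathbb E\exp(-\zeta h(x))$$

is therefore bounded and analytic on $\operatorname{Re}\zeta\ge0$, and $\varphi(t)\ge2^{-m}$ for real $t>0$.

Split the variables into $e$ groups, each containing one variable from every degree-$e$ term. Apply the Cauchy–Schwarz inequality once for each group, as in [18]. The resulting $e$-fold difference removes all terms of lower degree, and gives, for real $\theta$,

$$|\varphi(\mathrm i\theta)|^{2^e}\le\prod_{j=1}^N\mathbb E\exp(\mathrm i\theta c_j\sigma)=\prod_{j=1}^N\big(1-2^{-e}(1-\cos\theta c_j)\big).$$

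Here $\sigma$ is a product of $e$ independent differences of two uniform bits. It is symmetric, and it equals $\pm1$ with total probability $2^{-e}$ and 0 otherwise. Hence

$$\ln|\varphi(\mathrm i\theta)|\le-4^{-e}\sum_j(1-\cos\theta c_j).$$

Since $\ln|\varphi|$ is subharmonic and bounded above, it is at most the Poisson integral of its boundary values:

$$-m\ln2\le\ln\varphi(t)\le\frac1\pi\int_{-\infty}^{\infty}\frac{t\,\ln|\varphi(\mathrm i\theta)|}{t^2+\theta^2}\,d\theta\le-4^{-e}\sum_j\big(1-\exp(-t|c_j|)\big).$$

Letting $t\to\infty$ gives $m\ge N/4^e$.

For the second statement, at least $T/d$ of the $T$ terms have the same degree $e$. Select terms of this degree greedily, so that none of the $T$ terms meets two selected ones. Each selection rules out at most $(d\Delta)^2$ terms, so we select $N\ge T/(d^3\Delta^2)$ of them.

Set all variables outside the selected terms to zero. Every surviving term of degree at least 3 lies inside a single selected term, so the first statement applies. The upper bound follows by quadratizing each term separately [3, 4]. ∎
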